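# The order of eigenvalue branch points for symmetric problems with Rayleigh quotient nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study real symmetric $n\times n$ eigenvalue problems whose eigenvector nonlinearities are Rayleigh quotients, and ask what the backward error says about the forward error when the condition number is infinite. For one nonlinearity, we prove that an approximate eigenvalue with small backward error $\eta$ lies within $O(\eta^{1/(n^2-n+1)})$ of an exact eigenvalue, with a problem-dependent constant. For every $n\ge2$, this exponent is attained by a symmetric perturbation of a suitable problem. For $m\le n$ nonlinearities, and eigenpairs that are isolated among the complex solutions, the largest order of a branch point lies between $(n/(2m+2))^{m+1}$ and $(11n/(m+1))^{m+1}$. We also give an explicit $3\times3$ problem with an eigenvalue that moves like the seventh root of the perturbation.

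## 1. Introduction

A finite condition number converts a backward error into an estimate of the forward error. When the condition number is infinite, a Hölder exponent takes over this role. For linear eigenvalue problems the possible exponents are classical. A perturbation of size $\varepsilon$ moves the eigenvalues of a symmetric matrix by at most $\varepsilon$, and those of a general $n\times n$ matrix by $O(\varepsilon^{1/n})$. The worst exponent at a given eigenvalue is determined by its largest Jordan block [13].

The purpose of this article is to find the corresponding exponents for a class of *eigenvalue problems with eigenvector nonlinearities* (NEPv). We seek $\lambda\in\mathbb R$ and $v\in\mathbb R^n\setminus\{0\}$ such that

$$A(v)v=\lambda v,\qquad A(v)=A_0+\sum_{i=1}^m\frac{v^TB_iv}{v^Tv}A_i, \tag{1.1}$$

where all $A_i$ and $B_i$ are real symmetric and $n\ge2$. Our main case is that of one nonlinearity,

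$$A(v)=A_0+\frac{v^TBv}{v^Tv}A_1. \tag{1.2}$$

Lithell, Janssens, Jarlebring, Meerbergen and Michiels [12] derived backward errors for symmetric NEPv, together with condition numbers of simple eigenpairs. Their analysis is based on the Jacobian $J(v)$ of $A(v)v$, which need not be symmetric. They also exhibited a $3\times3$ problem of the form (1.2) whose eigenvalues have square-root branch points. This raises the question of how high the order of such a branch point can be. Since $J(v)$ governs the first-order theory, one might expect the answer $n$. We show that for (1.2) the answer is

$$\nu_n:=n^2-n+1.$$

More precisely, every problem (1.2), however degenerate, satisfies an eigenvalue error bound with exponent $1/\nu_n$ and a problem-dependent constant, and branch points of order $\nu_n$ exist for every $n\ge2$. The same construction gives problems with $n^2$ real simple eigenpairs, of which $\nu_n$ belong to the smallest eigenvalue of $A(v)$. For $m\le n$ nonlinearities we determine the largest order up to a factor $22^{m+1}$, among eigenpairs that are isolated as complex solutions. For fixed $m$ this order is $\Theta(n^{m+1})$.

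Several earlier works are related to ours. Problems with a quadratic rational nonlinearity are linearized in [7], and [3] linearizes problems whose nonlinearities are quotients of linear forms and counts their eigenvalues. The bound of $n^2$ isolated solutions for (1.2) is a routine Bézout count, and we claim no novelty for it. Such a count does not tell how many solutions can merge when the data are real and symmetric, and it gives no error bound near nonisolated solutions. General effective Łojasiewicz inequalities [2, 11] do cover nonisolated solutions, but applied directly to (1.2) they give exponents that are exponentially small in $n$.

Our construction borrows its central idea from the theory of degenerating Riemann surfaces. There, differentials with zeros of high order are produced by opening the nodes of a singular curve at different rates [1], and the gluing can be treated as a jump problem [6]. We need a version that stays within real symmetric pencils and respects a normalization at infinity, and we prove it directly. For several nonlinearities we also use the familiar device of chaining equations so that their orders multiply, as in [9].

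Section 2 fixes the notion of a branch point. The error bound for (1.2) is proved in Section 3, and its sharpness in Section 4. Section 5 treats several nonlinearities. Section 6 contains an example that can be checked by hand, and Section 7 lists some remaining questions.

*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_j$ for the standard unit vectors, and $\mathrm i$ for the imaginary unit. Eigenpairs are real, have unit eigenvectors, and are counted up to the sign of the eigenvector. The ring of convergent real power series in $s$ is $\mathbb R\{s\}$, and a *unit* is a series with nonzero constant term.

## 2. Preliminaries

We measure the quality of an approximate eigenpair by

$$\eta(\tilde\lambda,\tilde v)=\|A(\tilde v)\tilde v-\tilde\lambda\tilde v\|,\qquad\|\tilde v\|=1.$$

By [12, Section 4], this is the backward error when only $A_0$ is perturbed, with or without a symmetry constraint. Rayleigh quotients are bounded, so allowing perturbations of the other coefficients changes it by a bounded factor only.

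**Definition 2.1.** The *local algebra* $\mathcal Q$ of an eigenpair $(\lambda_*,v_*)$ is the quotient of $\mathbb R\{\lambda-\lambda_*,v-v_*\}$ by the ideal generated by

$$A(v)v-\lambda v,\qquad v^Tv-1. \tag{2.1}$$

Its dimension is the *multiplicity* of the eigenpair. The eigenpair is a *branch point of order $K$* if it has finite multiplicity $K$ and $\lambda-\lambda_*$ generates the maximal ideal of $\mathcal Q$.

The multiplicity is finite exactly when the eigenpair is isolated among the complex zeros of (2.1). It equals one exactly when the Jacobian of (2.1) is nonsingular, that is, when the eigenpair is simple in the sense of [12]. The next lemma explains the terminology.

**Lemma 2.2.** *Near an eigenpair of finite multiplicity $K$, we have*

$$|\tilde\lambda-\lambda_*|+\|\tilde v-v_*\|=O\big(\eta(\tilde\lambda,\tilde v)^{1/K}\big).$$

*At a branch point of order $K\ge2$, there is a symmetric $E$ with the following property. When $A_0$ is replaced by $A_0+\varepsilon E$, the nearby solutions $(\lambda,v,\varepsilon)$ form an analytic curve parametrized by $\lambda$, on which $\varepsilon$ is a unit times $(\lambda-\lambda_*)^K$.*

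*Proof.* The $K$th power of the maximal ideal of $\mathcal Q$ is zero. Hence the $K$th powers of $\lambda-\lambda_*$ and of the entries of $v-v_*$ are analytic combinations of the functions (2.1). This proves the first claim.

At a branch point of order $K\ge2$, the Jacobian of (2.1) has corank one. Its last row is nonzero, so its range is a hyperplane different from $\mathbb R^n\times\{0\}$. Choose $(z,0)$ outside this range, and a symmetric $E$ with $Ev_*=z$. By the implicit function theorem, the solutions of the perturbed problem form a smooth analytic curve. If $s$ is a local parameter, then $\mathcal Q=\mathbb R\{s\}/(\varepsilon(s))$. Thus $\varepsilon$ vanishes to order $K$, and $\lambda-\lambda_*$ to order one. ∎

We will compute local algebras by eliminating the eigenvector.

**Lemma 2.3.** *Let $(\lambda_*,v_*)$ be an eigenpair, and put $M(t)=A_0+\sum_it_iA_i$ and $t_*=(v_*^TB_iv_*)_{i=1}^m$. Suppose that $\lambda_*$ is a simple eigenvalue of $M(t_*)$. Let $(\lambda(t),u(t))$ be the analytic normalized eigenpair of $M(t)$ through $(\lambda_*,v_*)$. Then*

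$$\mathcal Q\cong\mathbb R\{t-t_*\}\big/\big(t_i-u(t)^TB_iu(t):\ i=1,\dots,m\big),$$

*and $\lambda$ corresponds to $\lambda(t)$.*

*Proof.* Introduce the unknowns $t_i=v^TB_iv$, and solve $M(t)v=\lambda v$, $v^Tv=1$ for $(\lambda,v)$ by the implicit function theorem. ∎

## 3. An error bound for one nonlinearity

Consider (1.2), and let $M(t)=A_0+tA_1$. By Rellich's theorem [8, Chapter II, §6], a real analytic symmetric matrix function on $\mathbb R$ has real analytic eigenvalues and orthonormal eigenvectors. Hence

$$M(t)=\sum_{j=1}^s\lambda_j(t)U_j(t)U_j(t)^T,$$

where the $\lambda_j$ are distinct analytic functions, $U_j$ has $n_j$ columns, and $[U_1,\dots,U_s]$ is analytic and orthogonal. Define

$$\Phi_j(t)=U_j(t)^T(tI-B)U_j(t).$$

The eigenpairs of (1.2) are precisely

$$\big(\lambda_j(t),U_j(t)c\big)\quad\text{with}\quad\|c\|=1,\quad c^T\Phi_j(t)c=0. \tag{3.1}$$

We call the analytic eigenvalues of $\Phi_1,\dots,\Phi_s$ the *secular functions*. There are $n$ of them, and each differs from $t$ by at most $\|B\|$. Therefore each has a real zero, and none vanishes identically. In particular, the set $\Lambda$ of eigenvalues of (1.2) is nonempty.

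**Lemma 3.1.** *The function*

$$\chi(t)=\prod_{j=1}^s\Big(\det\Phi_j(t)\prod_{k\ne j}\big(\lambda_j(t)-\lambda_k(t)\big)^{n_j}\Big)$$

*is a nonzero polynomial of degree at most $n^2$.*

*Proof.* Let $g_l(t,\lambda)=\prod_{j:\,n_j=l}(\lambda-\lambda_j(t))$. Then $\prod_lg_l^l$ is the square-free factorization of $\det(\lambda I-M(t))$ as a polynomial in $\lambda$. Square-free factorizations do not change under field extensions, so $g_l\in\mathbb R(t)[\lambda]$. Since $g_l$ is monic, Gauss's lemma gives $g_l\in\mathbb R[t,\lambda]$.

Put $g=\prod_lg_l$, and define the polynomial $G(t,\lambda,\mu)=(g(t,\lambda)-g(t,\mu))/(\lambda-\mu)$. Then

$$G(t,\lambda_j,M)=\prod_{k\ne j}(M-\lambda_kI)=\prod_{k\ne j}(\lambda_j-\lambda_k)\,U_jU_j^T.$$

Let $H_l(t,\lambda)$ be the sum of the $l\times l$ principal minors of $G(t,\lambda,M(t))(tI-B)$. The matrices $U_jU_j^T(tI-B)$ and $\Phi_j$ have the same nonzero eigenvalues, so the $j$th factor of $\chi$ equals $H_{n_j}(t,\lambda_j(t))$. The product of the factors with $n_j=l$ is symmetric in the roots of the monic polynomial $g_l$, and is therefore a polynomial in $t$. Hence $\chi$ is a polynomial.

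None of its analytic factors vanishes identically, so $\chi\ne0$. Finally, $\lambda_j$ and $\Phi_j$ are $O(|t|)$ at infinity, which gives $\deg\chi\le ns\le n^2$. ∎

Every secular function accounts for at least one zero of $\chi$, so no single one can have more than $n^2-(n-1)=\nu_n$ zeros. We now turn this count into an error bound, allowing for crossings and for permanently multiple eigenvalues of $M(t)$.

**Theorem 3.2.** *For every problem (1.2) there is a constant $C$, depending on $A_0$, $A_1$ and $B$, such that*

$$\operatorname{dist}(\tilde\lambda,\Lambda)\le C\,\eta(\tilde\lambda,\tilde v)^{1/\nu_n}\qquad\text{whenever }\eta(\tilde\lambda,\tilde v)\le1. \tag{3.2}$$

*Moreover, near an eigenpair $(\lambda_*,v_*)$ that is isolated among the real eigenpairs, we have $|\tilde\lambda-\lambda_*|=O(\eta^{1/\nu_n})$. In particular, no branch point has order greater than $\nu_n$.*

*Proof.* Consider a sequence of pairs $(\tilde\lambda,\tilde v)$ converging to an eigenpair $(\lambda_*,v_*)$, and suppose that

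$$\tilde\lambda\ne\lambda_*,\qquad\eta=o\big(|\tilde\lambda-\lambda_*|^{\nu_n}\big). \tag{3.3}$$

We claim that, along a subsequence, there are eigenpairs $(\lambda',v')\ne(\lambda_*,v_*)$ that converge to $(\lambda_*,v_*)$ and satisfy $|\lambda'-\tilde\lambda|\le\eta$.

Put $t=\tilde v^TB\tilde v$, $t_*=v_*^TBv_*$ and $\delta=|t-t_*|$, so that $\|(M(t)-\tilde\lambda I)\tilde v\|=\eta$. Pass to a subsequence on which the same branch $\lambda_j(t)$ is closest to $\tilde\lambda$. Since $M(t)$ is symmetric, $|\tilde\lambda-\lambda_j(t)|\le\eta$. Thus $\lambda_*=\lambda_j(t_*)$ and $|\tilde\lambda-\lambda_*|\le\eta+O(\delta)$. By (3.3), eventually $\delta>0$, and $\eta=o(\delta^{\nu_n})$.

Let $a$ be the largest order of vanishing at $t_*$ among the functions $\lambda_j-\lambda_k$ with $k\ne j$, and let $a=0$ if $s=1$. Let $b$ be the largest order of vanishing at $t_*$ among the analytic eigenvalues of $\Phi_j$. Each of the other $n-1$ secular functions has a real zero, so Lemma 3.1 gives $a+b\le\nu_n$.

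For $k\ne j$ we have $|\lambda_k(t)-\tilde\lambda|\ge|\lambda_k(t)-\lambda_j(t)|/2$. Consequently,

$$\|U_k(t)^T\tilde v\|=O(\eta\delta^{-a})=o(\delta^b).$$

Hence $\tilde v=U_j(t)c+o(\delta^b)$, where $\|c\|\to1$. Since $\tilde v^T(tI-B)\tilde v=0$, it follows that $c^T\Phi_j(t)c=o(\delta^b)$.

On the other hand, every eigenvalue of $\Phi_j(t)$ has modulus at least a positive constant times $\delta^b$. Split $c=c_++c_-$ along the positive and negative spectral subspaces of $\Phi_j(t)$, and put $q_\pm=\pm c_\pm^T\Phi_j(t)c_\pm$. Then $q_+-q_-=o(q_++q_-)$, so $q_+/q_-\to1$. The vector $c'=c_++\sqrt{q_+/q_-}\,c_-$ satisfies $c'^T\Phi_j(t)c'=0$ and $c'-c\to0$. By (3.1),

$$(\lambda',v')=\big(\lambda_j(t),\,U_j(t)c'/\|c'\|\big)$$

is an eigenpair. It differs from $(\lambda_*,v_*)$ because $v'^TBv'=t\ne t_*$. This proves the claim.

The claim excludes (3.3) at an isolated eigenpair, which proves the local bound. The bound on the order then follows from Lemma 2.2.

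If (3.2) failed, there would be a sequence with $0<\eta\le1$ and $\operatorname{dist}(\tilde\lambda,\Lambda)/\eta^{1/\nu_n}\to\infty$. The values $\tilde\lambda$ are bounded, so $\eta\to0$, and a subsequence converges to an eigenpair and satisfies (3.3). The claim then gives $\operatorname{dist}(\tilde\lambda,\Lambda)\le\eta$, a contradiction. ∎

**Remark 3.3 (Perturbed problems).** If $A_0$, $A_1$ and $B$ are perturbed by $O(\varepsilon)$, every eigenpair of the new problem has residual $O(\varepsilon)$ for the original one. All its eigenvalues therefore lie within $O(\varepsilon^{1/\nu_n})$ of $\Lambda$.

## 4. Sharpness of the bound

We now show that the zeros of the secular functions can be placed almost at will. The pencils in this section have simple eigenvalues $\lambda_1(t)<\dots<\lambda_n(t)$ for all real $t$. With unit eigenvectors $u_r(t)$, the secular functions are

$$\varphi_r(t)=t-u_r(t)^TBu_r(t).$$

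The matrix $B$ has only $n(n+1)/2$ free entries, which is fewer than $\nu_n$ when $n\ge3$. We therefore construct the pencil and the secular functions together, and recover $B$ at the end.

We start from the lines

$$\ell_j(t)=4^j-2^jt,\qquad j=1,\dots,n,$$

which cross at the distinct even integers $t_{jk}=2^j+2^k$, $j\ne k$. Throughout the section, $\pi$ is a fixed monic real polynomial with

$$\deg\pi=\nu_n,\qquad\pi(t_{1k})>0\quad(k=2,\dots,n). \tag{4.1}$$

Let $D_{jk}\subset\mathbb C$ be closed discs centered at $t_{jk}$. Their common radius is at most $1/2$, and so small that $\pi$ has no zeros in the discs $D_{1k}$.

### 4.1. The pencil

A small symmetric perturbation of $\operatorname{diag}(\ell_j(t))$ splits each crossing into two complex conjugate points. We need to prescribe the sizes of all these splittings independently. The quantities $\alpha_{jk}$, $\beta_{jk}$ and $S_{jk}$ below are symmetric in $j$ and $k$.

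**Lemma 4.1.** *For all sufficiently small $\beta=(\beta_{jk})_{j>k}$ with positive entries, there are a real symmetric matrix $E$ and real numbers $\alpha_{jk}$ with the following properties. They depend continuously on $\beta$, and $E\to0$, $\alpha_{jk}\to t_{jk}$ as $\beta\to0$. Put*

$$M(t)=\operatorname{diag}(\ell_j(t))+E,\qquad S_{jk}=[\alpha_{jk}-\mathrm i\beta_{jk},\,\alpha_{jk}+\mathrm i\beta_{jk}],\qquad\Omega_j=\mathbb C\setminus\bigcup_{k\ne j}S_{jk}.$$

1. *The eigenvalues of $M(t)$ are given by holomorphic functions $\mu_j$ on $\Omega_j$, real on the real axis, and $\mu_j-\ell_j\to0$ uniformly as $\beta\to0$. Analytic continuation across the interior of the slit $S_{jk}$ exchanges $\mu_j$ and $\mu_k$.*
2. *For real $t$, all eigenvalues of $M(t)$ are simple.*
3. *The map $B\mapsto\operatorname{Tr}(B\operatorname{adj}(\lambda I-M(t)))$ is a bijection from the real symmetric matrices onto the real polynomials in $(t,\lambda)$ of total degree at most $n-1$.*

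*Proof.* Let $E$ be small and symmetric, with zero diagonal. Outside the discs, the values $\ell_j(t)$ are uniformly separated. There the eigenvalues of $M(t)$ are simple, holomorphic, and within $\|E\|$ of these values. On $D_{jk}$ the same holds for the indices other than $j$ and $k$.

Let $P$ be the spectral projector for the remaining two eigenvalues on $D_{jk}$. It is holomorphic in $(t,E)$, complex symmetric, and real for real data. At $E=0$ it equals $P_0=e_je_j^T+e_ke_k^T$. Put

$$Y=P[e_j,e_k],\qquad W=Y(Y^TY)^{-1/2},\qquad H=W^TMW,$$

so that $MW=WH$. Since $P^2=P$, the part $P_1$ of $P$ that is linear in $E$ satisfies $P_0P_1P_0=0$. Hence the linear part of $W$ vanishes in rows $j$ and $k$, and

$$H=\begin{bmatrix}\ell_j&E_{jk}\\E_{jk}&\ell_k\end{bmatrix}+O(\|E\|^2).$$

The discriminant of $H$ is the product of the two functions $H_{11}-H_{22}\pm2\mathrm iH_{12}$. By Rouché's theorem each has exactly one zero in $D_{jk}$. These zeros are $\tau_{jk}$ and $\overline{\tau_{jk}}$, where $\tau_{jk}$ is analytic in $E$ and

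$$\tau_{jk}=t_{jk}+\frac{2\mathrm iE_{jk}}{2^j-2^k}+O(\|E\|^2),\qquad j>k.$$

The map $E\mapsto(\operatorname{Im}\tau_{jk})_{j>k}$ is therefore a local diffeomorphism at zero. Its inverse defines $E(\beta)$, and we set $\alpha_{jk}=\operatorname{Re}\tau_{jk}$.

Let

$$\rho_{jk}(t)=\sqrt{(t-\alpha_{jk})^2+\beta_{jk}^2} \tag{4.2}$$

be the branch on $\mathbb C\setminus S_{jk}$ that is asymptotic to $t$ at infinity. On $D_{jk}$ the discriminant equals $\gamma^2\rho_{jk}^2$, where $\gamma$ is holomorphic, real on the real axis, and, by the maximum principle, uniformly close to $2^k-2^j$. Then

$$\mu_j=\tfrac12(\operatorname{Tr}H+\gamma\rho_{jk}),\qquad\mu_k=\tfrac12(\operatorname{Tr}H-\gamma\rho_{jk}).$$

This proves the first two statements.

Both spaces in the third statement have dimension $n(n+1)/2$, so it suffices to prove injectivity. For real $t$,

$$\operatorname{adj}(\lambda_rI-M)=\prod_{l\ne r}(\lambda_r-\lambda_l)\,u_ru_r^T. \tag{4.3}$$

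A matrix $B$ in the kernel thus satisfies $u_r^TBu_r=0$ for all $r$ and $t$. Let $t$ traverse the real diameter of $D_{jk}$, and follow the eigenvector of $M(t)$ belonging to the larger eigenvalue of $H$. As $\beta\to0$, this vector stays within $o(1)$ of $\operatorname{span}(e_j,e_k)$, and it moves continuously from near one coordinate axis to near the other. At some point it is therefore within $o(1)$ of $(\pm e_j\pm e_k)/\sqrt2$. Hence $B_{jj}$, $B_{kk}$ and $B_{jk}$ are all $o(1)\|B\|$, uniformly in $B$. For small $\beta$ this forces $B=0$. ∎

The third statement is a case of a classical property of determinantal representations of smooth plane curves, going back to Dixon [4]; see [10] for the setting of hyperbolic curves.

### 4.2. The secular functions

Let $L$ be a large parameter, and put

$$\pi_1=\pi,\qquad\pi_j(t)=t+L^{j-1}\quad(j=2,\dots,n).$$

We look for functions that have these zeros and branch in the same way as the $\mu_j$.

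**Lemma 4.2.** *For all sufficiently large $L$ there is a choice of $\beta$, tending to zero as $L\to\infty$, and there are holomorphic functions $\psi_j$ on $\Omega_j$, real on the real axis, with the following properties.*

1. *We have $\psi_j(t)=t+O(1)$ at infinity, and $\psi_j(t)=O(|t-\tau|^{-1/2})$ at each endpoint $\tau$ of a slit $S_{jk}$.*
2. *The quotient $\psi_j/\pi_j$ is holomorphic and zero-free on $\Omega_j$. The boundary values of $\psi_j$ on the interior of each $S_{jk}$ are nonzero.*
3. *Analytic continuation across the interior of $S_{jk}$ exchanges $\psi_j$ and $\psi_k$.*

*Proof.* Define odd integers $p_{jk}=-p_{kj}$ by

$$p_{jk}=1\quad(j>k\ge2),\qquad p_{j1}=2(n-j)+1\quad(j\ge2).$$

The sum $\sum_{k\ne j}p_{jk}$ equals $n-1$ for $j\ge2$, and $-(n-1)^2$ for $j=1$. Therefore

$$\deg\pi_j+\sum_{k\ne j}(p_{jk}-1)=1\qquad\text{for every }j. \tag{4.4}$$

With $\rho_{jk}$ from (4.2), set $x_{jk}=(t-\alpha_{jk}+\rho_{jk})/2$ and $\zeta_{jk}=\beta_{jk}/(2x_{jk})$. The function $\zeta_{jk}$ maps the exterior of $S_{jk}$ conformally onto the unit disc, sending $\infty$ to $0$. In terms of $\zeta=\zeta_{jk}$,

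$$t=T_{jk}(\zeta):=\alpha_{jk}+\frac{\beta_{jk}}2(\zeta^{-1}-\zeta),\qquad\rho_{jk}=\frac{\beta_{jk}}2(\zeta^{-1}+\zeta).$$

The two sides of a point on the slit correspond to points $\zeta$ and $-1/\zeta$ of the unit circle.

We make the ansatz

$$\psi_j=\pi_j\prod_{k\ne j}F_{jk},\qquad F_{jk}=\frac{x_{jk}^{p_{jk}}}{\rho_{jk}}\exp h_{jk}(\zeta_{jk}). \tag{4.5}$$

For each ordered pair $j\ne k$, the unknown $h_{jk}(\zeta)=\sum_{r\ge1}h_{jk,r}\zeta^r$ has real coefficients with $\sum_r|h_{jk,r}|\le1$. By (4.4), any such choice has the first two properties. Also, $F_{jk}$ is positive on $\mathbb R\setminus\{\alpha_{jk}\}$, since $p_{jk}$ is odd and $x_{jk}$ and $\rho_{jk}$ have the same sign there.

On $D_{jk}$, the function $\pi_j\prod_{l\ne j,k}F_{jl}$ is holomorphic and zero-free. It is positive on the real diameter, where for $j=1$ we use (4.1). We can therefore write

$$\pi_j\prod_{l\ne j,k}F_{jl}=L^{j-1}\exp g_{jk}\qquad\text{on }D_{jk},$$

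with $g_{jk}$ holomorphic and real on the diameter. On this disc, $x_{jl}^{p_{jl}}/\rho_{jl}$ converges uniformly to $(t-t_{jl})^{p_{jl}-1}$ as $\beta\to0$. For $j\ge2$, the quotient $\pi_j/L^{j-1}$ converges uniformly to one as $L\to\infty$. Hence

$$|g_{jk}|\le C_0\quad\text{on }D_{jk} \tag{4.6}$$

for all small $\beta$, large $L$ and admissible $h$. The constant $C_0\ge1$ is independent of $\beta$, $L$ and $h$.

By Morera's theorem, the third property holds if the boundary value of $\psi_j$ at $\zeta$ equals that of $\psi_k$ at $-1/\zeta$, for all $j>k$ and all $\zeta\ne\pm\mathrm i$ on the unit circle. The substitution $\zeta\mapsto-1/\zeta$ changes $\rho_{jk}$ to $-\rho_{jk}$ and $x_{jk}$ to $-\beta_{jk}\zeta/2$. Since $p_{jk}$ is odd, the two signs cancel. After removing the common factor $\zeta^{-p_{jk}}/\rho_{jk}$ and taking logarithms, we obtain the sufficient condition

$$y_{jk}+h_{jk}(\zeta)-h_{kj}(-1/\zeta)=(g_{kj}-g_{jk})(T_{jk}(\zeta)),\qquad|\zeta|=1, \tag{4.7}$$

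where $y_{jk}=(j-k)\log L+2p_{jk}\log(\beta_{jk}/2)$.

We take the $y_{jk}$ as unknowns in place of $\beta$, so that

$$\beta_{jk}=2\big(e^{y_{jk}}L^{k-j}\big)^{1/(2p_{jk})},\qquad j>k. \tag{4.8}$$

Put $R=2C_0+1$, and let $\mathcal K$ be the set of real $(y,h)$ with

$$|y_{jk}|\le2C_0,\qquad|h_{jk,r}|\le2C_0R^{-r}.$$

This set is convex, and compact in the $\ell^1$ norm. Its elements satisfy $\sum_r|h_{jk,r}|\le1$. Since $p_{jk}>0$ for $j>k$, formula (4.8) shows that $\beta\to0$ uniformly on $\mathcal K$ as $L\to\infty$. For large $L$, therefore, (4.6) holds throughout $\mathcal K$, and $T_{jk}$ maps the annulus $R^{-1}\le|\zeta|\le R$ into the interior of $D_{jk}$.

The right-hand side of (4.7) then has a Laurent expansion $\sum_{r\in\mathbb Z}c_{jk,r}\zeta^r$ with real coefficients. Cauchy's estimate gives $|c_{jk,r}|\le2C_0R^{-|r|}$. Hence the assignment

$$y_{jk}\leftarrow c_{jk,0},\qquad h_{jk,r}\leftarrow c_{jk,r},\qquad h_{kj,r}\leftarrow(-1)^{r+1}c_{jk,-r}\qquad(j>k,\ r\ge1)$$

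maps $\mathcal K$ into itself. Each coefficient depends continuously on $(y,h)$, and the geometric bounds make the map continuous in $\ell^1$. By Schauder's theorem it has a fixed point, and this fixed point solves (4.7). ∎

### 4.3. Branch points of maximal order

The points $t_{12}<\dots<t_{1n}$ divide the real line into open intervals $I_1,\dots,I_n$, numbered from the left. On $I_r$, exactly $r-1$ of the other lines lie below $\ell_1$.

**Theorem 4.3.** *Let $\pi$ satisfy (4.1). For all sufficiently large $L$ there is a real symmetric problem (1.2) such that $M(t)$ has simple eigenvalues for all real $t$, $\lambda_1'(0)\ne0$, and the real zeros of $\varphi_r$ are precisely*

- *the zeros of $\pi$ in $I_r$, with the same multiplicities;*
- *a simple zero at $-L^{r-1}$, if $r\ge2$.*

*Proof.* Take $\beta$ and $\psi_j$ from Lemma 4.2, and let $M(t)=A_0+tA_1$ be the corresponding pencil from Lemma 4.1. Define

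$$q(t,\lambda)=\sum_{j=1}^n\big(t-\psi_j(t)\big)\prod_{k\ne j}\big(\lambda-\mu_k(t)\big).$$

Crossing a slit exchanges two terms of the sum and leaves the others unchanged. Thus the coefficient of $\lambda^l$ is holomorphic in $t$, except possibly at the endpoints $\tau$ of the slits. There it is $O(|t-\tau|^{-1/2})$, so the singularities are removable. At infinity it is $O(|t|^{n-1-l})$. By Liouville's theorem, $q$ is a real polynomial of total degree at most $n-1$.

Lemma 4.1 provides a real symmetric $B$ with $q=\operatorname{Tr}(B\operatorname{adj}(\lambda I-M))$. Setting $\lambda=\mu_j(t)$ and using (4.3), we find that the secular function belonging to $\mu_j(t)$ equals $\psi_j(t)$. This holds for real $t$ off all slits, and by continuity on $\Omega_j\cap\mathbb R$. At $t=\alpha_{jk}$, the secular functions of the two exchanged eigenvalues equal boundary values of $\psi_j$, and are nonzero.

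The real zeros of the secular functions are therefore those of the $\pi_j$, located on the branches $\mu_j$. Recall that $\mu_j-\ell_j\to0$ uniformly. For large $L$ this gives $\mu_1=\lambda_r$ near each zero of $\pi$ in $I_r$, and $\mu_r=\lambda_r$ for $t\le1$. Finally, Cauchy's estimate gives $\lambda_1'(0)\to\ell_1'(0)=-2$. ∎

**Corollary 4.4.** *For every $n\ge2$ there is a problem (1.2) with exactly $n$ eigenpairs, one of which is a branch point $(\lambda_*,v_*)$ of order $\nu_n$. If $A_0$ is replaced by $A_0+\varepsilon A_1$, the perturbed problem has an eigenvalue*

$$\lambda(\varepsilon)=\lambda_*+c\,\varepsilon^{1/\nu_n}+O\big(|\varepsilon|^{2/\nu_n}\big),\qquad c\ne0.$$

*Hence the exponent in Theorem 3.2 cannot be improved for any $n\ge2$.*

*Proof.* Apply Theorem 4.3 with $\pi(t)=t^{\nu_n}$. Each secular function has exactly one real zero, and that of $\varphi_1$ has order $\nu_n$. Since $\lambda_1'(0)\ne0$, Lemma 2.3 shows that it gives a branch point of order $\nu_n$.

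The perturbed matrix is $M(\varepsilon+v^TBv)$, so $(\lambda_1(t),u_1(t))$ is an eigenpair of the perturbed problem whenever $\varphi_1(t)=\varepsilon$. As $\nu_n$ is odd, this yields the expansion for both signs of $\varepsilon$. For the original problem, this pair has backward error at most $|\varepsilon|\|A_1\|$. Since $\Lambda$ is finite, $\operatorname{dist}(\lambda(\varepsilon),\Lambda)=|\lambda(\varepsilon)-\lambda_*|$ for small $\varepsilon$. ∎

Taking simple zeros instead, we can describe how the eigenpairs may be distributed over the spectrum of $A(v)$. Let $N_r$ be the number of eigenpairs for which $\lambda$ is the $r$th smallest eigenvalue of $A(v)$.

**Corollary 4.5.** *Consider the problems (1.2) for which all eigenpairs are simple and $M(t)$ has simple eigenvalues for all real $t$. A tuple $(N_1,\dots,N_n)$ occurs for such a problem if and only if all its entries are positive and odd and $\sum_rN_r\le n^2$.*

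*Proof.* By Lemma 2.3 the zeros of $\varphi_r$ are simple, and $N_r$ is their number. It is odd because $\varphi_r(t)-t$ is bounded. Lemma 3.1 bounds the sum.

Conversely, choose $\pi$ with $N_1$ simple zeros in $I_1$, with $N_r-1$ simple zeros in $I_r$ for $r\ge2$, and with no other real zeros. This is possible because the total is odd and at most $\nu_n$. An even number of real zeros lies to the right of each $t_{1k}$, so (4.1) holds and Theorem 4.3 applies. ∎

**Remark 4.6 (Self-consistent solutions).** The tuple $(\nu_n,1,\dots,1)$ is admissible. Thus a single nonlinearity can give $n^2-n+1$ fixed points to the self-consistent field iteration that selects the smallest eigenvalue of $A(v)$.

## 5. Several nonlinearities

Let $\nu(n,m)$ be the largest order of a branch point among the problems (1.1). We have shown that $\nu(n,1)=\nu_n$. We now use the extremal problems as building blocks.

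Fix $d\ge2$, and take the problem of size $d$ from Corollary 4.4, with matrices $M_0$, $M_1$ and $B$. Replace $(M_0,B)$ by $(M_0-M_1,B+I)$, and add a suitable multiple of $I$ to $M_0$. The smallest eigenvalue $\mu(t)$ of $M(t)=M_0+tM_1$ is then simple and satisfies $\mu(1)=1$ and $\mu'(1)\ne0$. With its unit eigenvector $u(t)$, the function

$$\varphi(t)=t-u(t)^TBu(t)$$

has a zero of order $\nu_d$ at $t=1$.

**Lemma 5.1.** *Suppose that a problem of size $n'$ with $m'$ nonlinearities has a branch point of order $K\ge2$. Then some problem of size $n'+d$ with $m'+2$ nonlinearities has a branch point of order $K\nu_d$.*

*Proof.* Let $\hat A(y)y=\sigma y$ be the given problem, shifted so that its branch point is $(1,y_*)$. In its local algebra $\hat{\mathcal Q}$ we have $\sigma=y^T\hat A(y)y$. The maximal ideal is therefore generated by the functions $w^Ty$ with $w\perp y_*$. Since this ideal is principal, one of them generates it, and then so does the quadratic form $g(y)=(w^Ty)(y_*^Ty)$. Thus $\hat{\mathcal Q}=\mathbb R[g]/(g^K)$.

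For $v=(x,y)\in\mathbb R^d\times\mathbb R^{n'}$, define

$$A(v)=\frac1{v^Tv}\begin{bmatrix}(x^Tx)M_0+(x^TBx+g(y))M_1&0\\0&(y^Ty)\hat A(y)\end{bmatrix}.$$

Since $y^Ty=v^Tv-x^Tx$, this has the form (1.1) with $m'+2$ nonlinearities.

Write $x=\sqrt\theta\,\hat x$ and $y=\sqrt{1-\theta}\,\hat y$, with unit vectors $\hat x$ and $\hat y$. Near $\lambda=\theta=1/2$, we may replace $(\lambda,\theta)$ by the coordinates $\mu=\lambda/\theta$ and $\sigma=\lambda/(1-\theta)$. The eigenvalue problem becomes

$$M(t)\hat x=\mu\hat x,\qquad t=\hat x^TB\hat x+\frac\mu\sigma g(\hat y),\qquad\hat A(\hat y)\hat y=\sigma\hat y.$$

At the solution with $t=\mu=\sigma=1$, $\hat x=u(1)$ and $\hat y=y_*$, the local algebra is

$$\mathbb R\{t-1,g\}\big/\big(g^K,\ \varphi(t)-\mu(t)g/\sigma(g)\big),\qquad\sigma(0)=1.$$

The second relation makes $g$ a unit times $\varphi(t)$, so the algebra is $\mathbb R\{t-1\}/((t-1)^{K\nu_d})$. Finally, $1/\lambda=1/\mu(t)+1/\sigma(g)$. Since $\mu'(1)\ne0$ and $g=O((t-1)^3)$, the element $\lambda-1/2$ generates the maximal ideal. ∎

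This lemma covers odd $m$. For even $m$ we need a block with two nonlinearities whose order is cubic in its size.

**Lemma 5.2.** *For $d\ge2$ and $k\ge1$, some problem of size $2d+k$ with two nonlinearities has a branch point of order $2k\nu_d$.*

*Proof.* Let $w=u(1)$, and let $T$ be the $k\times k$ matrix with ones on the first sub- and superdiagonal and zeros elsewhere. Define the coefficients by

$$A_0+t_1A_1+t_2A_2=\begin{bmatrix}M(t_1+t_2)&t_2B&t_2we_1^T\\t_2B&M(t_1+t_2)+t_1I&0\\t_2e_1w^T&0&2I+t_2T\end{bmatrix}.$$

For $v=(x,y,z)$, define the quadratic forms $f_i=v^TB_iv$ by

$$f_1=x^TBx-y^TBy-z_1w^Ty,\qquad f_2=z_k^2-x^Ty.$$

At $(t_1,t_2)=(1,0)$ the pencil has the simple eigenvalue $1$, with eigenvector $(w,0,0)$. At this vector $(f_1,f_2)=(1,0)$, so we have an eigenpair of (1.1). We apply Lemma 2.3 and evaluate all quantities on the analytic eigenpair of the pencil.

Multiply the second block row of the eigenvalue equation by $x^T$ and the first by $y^T$, and subtract. This gives $t_1x^Ty+t_2f_1=0$, and hence

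$$t_2-f_2=\frac{t_2}{t_1}(t_1-f_1)-z_k^2.$$

The third block row gives $z=-t_2(w^Tx)((2-\lambda)I+t_2T)^{-1}e_1$. By Cramer's rule, $z_k$ is a unit times $t_2^k$. The ideal in Lemma 2.3 is therefore $(t_1-f_1,\,t_2^{2k})$.

Now use $t=t_1+t_2$ and $t_2$ as coordinates. The last two block rows show that $y$ and $z$ are $O(t_2)$. The first block row and the normalization then give $x=u(t)+O(t_2^2)$ and $\lambda=\mu(t)+O(t_2^2)$. Consequently,

$$t_1-f_1=\varphi(t)-t_2+O(t_2^2).$$

Modulo this function, $t_2$ is a unit times $\varphi(t)$. The local algebra is thus $\mathbb R\{t-1\}/((t-1)^{2k\nu_d})$. Since $\mu'(1)\ne0$, the element $\lambda-1$ generates its maximal ideal. ∎

**Theorem 5.3.** *For $n\ge2$ and $1\le m\le n$,*

$$\Big(\frac n{2(m+1)}\Big)^{m+1}\le\nu(n,m)\le2^m\binom{n+m}{m+1}\le\Big(\frac{11n}{m+1}\Big)^{m+1}.$$

*The upper bounds hold for the multiplicity of every eigenpair of finite multiplicity. In addition, $\nu(n,n-1)\ge3^{\lfloor n/2\rfloor}$.*

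*Proof.* An eigenpair of finite multiplicity is an isolated solution, of the same multiplicity, of the system

$$\Big(\sum_{i=0}^mt_iA_i-\lambda I\Big)v=0,\qquad t_i\,v^Tv=t_0\,v^TB_iv\quad(i=1,\dots,m)$$

in the complex space $\mathbb P^{m+1}\times\mathbb P^{n-1}$. There are $n$ equations of bidegree $(1,1)$ and $m$ of bidegree $(1,2)$. The multihomogeneous Bézout inequality bounds the sum of the multiplicities of the isolated solutions, even when components of positive dimension are present [5, Section 12.2]. The bound is the coefficient of $a^{m+1}b^{n-1}$ in $(a+b)^n(a+2b)^m$, which is at most $2^m\binom{n+m}{m+1}$. For $m\le n$, this is at most $(4en/(m+1))^{m+1}$, and $4e<11$.

For the lower bounds, observe that a problem can be enlarged without changing the local algebra. It suffices to append a block $(\lambda_*+1)I$ to $A_0$ and zero blocks to the other matrices. Further nonlinearities can be added with zero coefficients.

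Let $d=\lfloor n/(m+1)\rfloor$. If $d\le1$, the asserted lower bound is less than one, and a simple eigenpair suffices. Suppose that $d\ge2$.

- If $m=2r-1$, start from Corollary 4.4 and apply Lemma 5.1 $r-1$ times. This gives size $rd$ and order $\nu_d^r$.
- If $m=2r$, start from Lemma 5.2 with $k=d$ and apply Lemma 5.1 $r-1$ times. This gives size $(r+2)d$ and order $2d\,\nu_d^r$.

In both cases the size is at most $(m+1)d\le n$. Since $\nu_d\ge3d^2/4$, the order is at least $(\sqrt3\,d/2)^{m+1}$. The inequality $d\ge2n/(3(m+1))$ now gives the lower bound. The last assertion follows from the first construction with $d=2$ and $r=\lfloor n/2\rfloor$. ∎

## 6. Illustration: a seventh root in dimension three

The bifurcation example in [12] has $n=3$ and one nonlinearity. For this size the extremal order $\nu_3=7$ can be realized explicitly. Let

$$A_0=\begin{bmatrix}0&0&0\\0&1&0\\0&0&10\end{bmatrix},\quad A_1=\begin{bmatrix}1&1&\sqrt8\\1&1&0\\\sqrt8&0&1\end{bmatrix},\quad B=\frac1{18}\begin{bmatrix}0&7&-20\sqrt8\\7&0&0\\-20\sqrt8&0&0\end{bmatrix}.$$

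Then $(0,e_1)$ is an eigenpair of (1.2). Near $t=0$, write the smallest eigenvalue of $A_0+tA_1$ as $t+\sigma$. The eigenvalue equation gives an unnormalized eigenvector $x$ and a relation for $\sigma$:

$$x=\Big(1,\ \frac t{\sigma-1},\ \frac{\sqrt8\,t}{\sigma-10}\Big)^T,\qquad\sigma=\frac{9t^2(\sigma-2)}{(\sigma-1)(\sigma-10)}=-\frac95t^2+O(t^4).$$

Using this relation to eliminate $t^2$, we find

$$x^Tx=2+\frac1{\sigma-1}+\frac{10}{\sigma-10}-\frac2{\sigma-2},\qquad x^TBx=\frac t9\Big(\frac7{\sigma-1}-\frac{160}{\sigma-10}\Big).$$

The secular function is therefore

$$\varphi_1(t)=\frac{2t\sigma^3}{(\sigma-1)(\sigma-2)(\sigma-10)\,x^Tx}=\frac{729}{1250}t^7+O(t^9).$$

After replacing $A_0$ by $A_0+\varepsilon A_1$, we obtain the eigenvalue

$$\lambda(\varepsilon)=\Big(\frac{1250}{729}\,\varepsilon\Big)^{1/7}+O\big(|\varepsilon|^{2/7}\big).$$

For $\varepsilon=10^{-14}$, the leading term is approximately $10^{-2}$.

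The Jacobian at this eigenpair is

$$J(e_1)=A_0+2A_1e_1e_1^TB=\frac19\begin{bmatrix}0&7&-20\sqrt8\\0&16&-20\sqrt8\\0&7\sqrt8&-70\end{bmatrix}.$$

It has rank two and eigenvalues $0$, $0$ and $-6$. The eigenvalue zero thus has a single Jordan block of size two, which for a linear problem would indicate a square root. The Jordan structure of $J(v)$ decides whether an eigenpair is simple, but it does not give the Hölder exponent.

## 7. Conclusions and outlook

For real symmetric problems with one Rayleigh quotient nonlinearity, the largest order of an eigenvalue branch point is exactly $n^2-n+1$. Its reciprocal is the optimal exponent in the bound of the eigenvalue error by the backward error. The order falls short of the Bézout number $n^2$ by $n-1$, because each of the other $n-1$ secular functions must keep a real zero. For a fixed number $m$ of nonlinearities, the largest order grows like $n^{m+1}$.

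Several questions remain. We have not determined $\nu(n,m)$ exactly for $m\ge2$, and in that case our error bounds are restricted to eigenpairs of finite multiplicity. Theorem 3.2 concerns eigenvalues, and we do not know whether its exponent also holds for the distance to the set of eigenvectors in all degenerate cases. Finally, the construction in Section 4 uses widely separated scales. It would be useful to know how large the order can be when the norms of the matrices and the inverse eigenvalue gaps of $M(t)$ are bounded by a fixed power of $n$.

## References

[1] M. Bainbridge, D. Chen, Q. Gendron, S. Grushevsky, and M. Möller, *Compactification of strata of Abelian differentials*, Duke Math. J., 167 (2018), pp. 2347–2416.

[2] S. Basu and A. Mohammad-Nezhad, *Improved effective Łojasiewicz inequality and applications*, arXiv:2211.10034.

[3] R. Claes, E. Jarlebring, K. Meerbergen, and P. Upadhyaya, *Linearizable eigenvector nonlinearities*, SIAM J. Matrix Anal. Appl., 43 (2022), pp. 764–786.

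[4] A. C. Dixon, *Note on the reduction of a ternary quantic to a symmetrical determinant*, Proc. Cambridge Philos. Soc., 11 (1902), pp. 350–351.

[5] W. Fulton, *Intersection Theory*, 2nd ed., Springer, 1998.

[6] S. Grushevsky, I. Krichever, and C. Norton, *Real-normalized differentials: limits on stable curves*, arXiv:1703.07806. See also X. Hu and C. Norton, *General variational formulas for Abelian differentials*, arXiv:1706.05366.

[7] V. Janssens, K. Meerbergen, and W. Michiels, *Linearizing a nonlinear eigenvalue problem with quadratic rational eigenvector nonlinearities*, arXiv:2510.02900.

[8] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.

[9] J. Kollár, *An effective Łojasiewicz inequality for real polynomials*, Period. Math. Hungar., 38 (1999), pp. 213–221.

[10] M. Kummer, S. Naldi, and D. Plaumann, *Spectrahedral representations of plane hyperbolic curves*, arXiv:1807.10901.

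[11] G. Li, B. S. Mordukhovich, and T. S. Pham, *New fractional error bounds for polynomial systems with applications to Hölderian stability in optimization and spectral theory of tensors*, Math. Program., 153 (2015), pp. 333–362.

[12] V. P. Lithell, V. Janssens, E. Jarlebring, K. Meerbergen, and W. Michiels, *Conditioning and backward errors for nonlinear eigenvalue problems with eigenvector nonlinearities*, arXiv preprint, May 2026.

[13] J. Moro, J. V. Burke, and M. L. Overton, *On the Lidskii–Vishik–Lyusternik perturbation theory for eigenvalues of matrices with arbitrary Jordan structure*, SIAM J. Matrix Anal. Appl., 18 (1997), pp. 793–817.
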